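# Spectral Distribution of the Outliers of Products of $g$-Toeplitz Matrices for a Class of Piecewise Smooth Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an integer $g\ge2$, let $T_{n,g}(f)=[\hat f_{r-gs}]_{r,s=0}^{n-1}$ be the $g$-Toeplitz matrix with symbol $f$. We consider products $T_{n,g}(f_1)\cdots T_{n,g}(f_p)$, $p\ge1$, with piecewise smooth symbols, and show that only $O(\log n)$ eigenvalues lie outside any given neighbourhood of zero. We determine the distribution of these outliers under three assumptions. The symbols are bounded away from zero. Their singular points satisfy an arithmetic condition, which holds for almost every choice of positions. Finally, a norm inequality holds, which is automatic for unimodular symbols and, for given symbols, when $g$ is large.

Along a set of sizes $n$ of logarithmic density one, the eigenvalue counting measure divided by $\log_g n$ then converges, away from zero, to a sum of uniform measures on the circles $|\lambda|=Gg^{-pk}$, $k\ge1$. Here $G$ is the geometric mean of $|f_1\cdots f_p|$. The $k$-th circle has mass $J_k/p$, where $J_k$ counts the points at which a symbol or one of its first $k-1$ derivatives jumps. Under these assumptions, a single singular point therefore rules out a strong cluster at zero.

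**AMS SC:** 15A18, 15B05, 47B35, 37C30.

## 1. Introduction

Let $f$ be integrable on $\mathbb T=\mathbb R/2\pi\mathbb Z$, with Fourier coefficients $\hat f_q$, and let $g\ge2$ be an integer. The matrices $T_{n,g}(f)=[\hat f_{r-gs}]_{r,s=0}^{n-1}$ occur in subdivision schemes, refinement equations and multigrid methods [11, 14]. We study the eigenvalues of
$$A_n=T_{n,g}(f_1)\cdots T_{n,g}(f_p),\qquad p\ge1 .$$

For $g=1$ and a real symbol, Szegő's theorem expresses the limiting eigenvalue distribution in terms of the symbol [3]. Jumps of the symbol produce corrections of order $\log n$ [2]. For $g\ge2$, the singular value distribution was found by Ngondiep, Serra-Capizzano and Sesana [11], but the eigenvalues behave very differently. Serra-Capizzano and Sesana [13] conjectured that they cluster at zero for symbols in the Wiener class. Ngondiep obtained clustering at zero for one bounded real symbol [9], and for products of two matrices with bounded symbols under an additional algebraic hypothesis [10].

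These statements say that all but $o(n)$ eigenvalues are small. The limit measure is a point mass, in which the symbol plays no role. An analogue of Szegő's theorem has to describe the remaining eigenvalues, the outliers.

The experiments in [10, Section 5] suggest a class in which to look. Most of them use polynomial or rational functions, whose periodic extensions have jumps. One such test is read there as evidence of a strong cluster, that is, of a bounded number of outliers. For piecewise smooth symbols we prove the following.

**(1)** For each $r>0$, the number $N_n(r)$ of eigenvalues of $A_n$ of modulus greater than $r$ is $O(\log n)$ (Theorem 3.1).

**(2)** Suppose that the symbols are bounded away from zero, have typically placed singular points, and satisfy the norm inequality (h3) below. Then the outliers have an explicit limit distribution at the scale $\log n$, along a set of $n$ of logarithmic density one (Theorem 3.2). For one symbol whose singularities are $J$ jumps, asymptotically $J\log_g n$ eigenvalues are spread uniformly around each of the circles
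$$|\lambda|=g^{-k}\exp\Big(\frac1{2\pi}\int_{\mathbb T}\log|f|\Big),\qquad k=1,2,\dots$$

**(3)** Under the assumptions of (2), and for $r$ in an interval just below each radius, we determine $N_n(r)$ up to an error that is bounded outside a set of $n$ of arbitrarily small logarithmic density.

Item (2) is the main result. To our knowledge, no nontrivial limit distribution for the eigenvalues of $T_{n,g}(f)$, $g\ge2$, has been published before, even for a single factor.

Several ideas come from elsewhere. Our reduction to a determinant of fixed size is in the spirit of kneading determinants [8, 1]. The outermost radius corresponds to the growth rate along the orbit of a discontinuity, which Butterley, Canestrari and Jain [4] use to bound the essential spectrum of transfer operators from below. Equidistribution on one circle recalls the Jentzsch–Szegő theorem on partial sums of power series [16]. Magnification along a typical orbit is familiar from the ergodic theory of fractal measures [5]. The main new difficulty is a lower bound for the determinant between consecutive circles. We obtain it by identifying a scaling limit of the determinant with a generalized Wronskian.

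Section 2 contains definitions and tools. The theorems are stated and proved in Section 3. Section 4 gives examples, and Section 5 lists what remains open.

## 2. Definitions and main tools

Eigenvalues are counted with algebraic multiplicity. The letters $C,c$ denote positive constants independent of $n$.

**Definition 2.1.** A function $f$ on $\mathbb T$ is *piecewise smooth* if it is $C^\infty$ off a finite set and all its derivatives have one-sided limits. We take $f$ right-continuous, and $f^{(m)}$ denotes the piecewise derivative. A point $x$ is *singular of order* $o(x)=j\ge1$ if $f^{(j-1)}$ is the first of $f,f',f'',\dots$ that jumps at $x$. We set
$$G(f)=\exp\Big(\frac1{2\pi}\int_{\mathbb T}\log|f|\Big),\qquad \rho_g(f)=\sup_t\Big(\frac1g\sum_{l=0}^{g-1}\Big|f\Big(t+\frac{2\pi l}g\Big)\Big|^2\Big)^{1/2}.$$
Thus $G(f)\le\rho_g(f)\le\|f\|_\infty$.

**Definition 2.2.** A vector $(x_1,\dots,x_J)\in\mathbb T^J$ is *$g$-typical* if

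- **(t1)** the sequence $(g^lx_1,\dots,g^lx_J)_{l\ge0}$ is equidistributed in $\mathbb T^J$;
- **(t2)** the numbers $d_l=\min_{i,i'}\operatorname{dist}(g^lx_i,x_{i'})$ satisfy $\sum_{l=1}^L\log^2d_l=O(L)$.

By (t1), the points $g^lx_i$ are pairwise distinct. By (t2), $d_l\ge e^{-C\sqrt l}$.

**Lemma 2.1.** *Almost every vector is $g$-typical.*

*Proof.* Condition (t1) follows from the ergodic theorem. For (t2), put $\varphi(t)=\log^2\operatorname{dist}(t,0)$. It suffices to bound the averages of $\varphi(g^lx_i-x_{i'})$. For $i\ne i'$, use the ergodic theorem and Fubini's theorem.

For $i=i'$, note that $\hat\varphi_q=O(|q|^{-3/4})$. By Parseval's identity, for integers $a>b\ge1$ the covariance of $\varphi(at)$ and $\varphi(bt)$ is
$$O\big((\gcd(a,b)^2/ab)^{3/4}\big)=O\big((b/a)^{3/4}\big).$$
Hence $\sum_{l\le L}\varphi((g^l-1)t)$ has mean and variance $O(L)$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $L=2^q$, and use $\varphi\ge0$. ∎

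**Definition 2.3.** The upper logarithmic density of $\mathcal N\subset\mathbb N$ is $\limsup_{N}(\log N)^{-1}\sum_{n\in\mathcal N,\,n\le N}1/n$. The logarithmic density is the limit, when it exists. We write $c_n=O^*(1)$ if the upper logarithmic density of $\{n:|c_n|>M\}$ tends to zero as $M\to\infty$.

**Remark 2.1.** Countably many $O^*(1)$ sequences are all $o(\log n)$ along a single set of logarithmic density one. Indeed, each set $\{n:|c_n|>\sqrt{\log n}\}$ has logarithmic density zero, and so has the union of sufficiently remote tails of these sets.

We use four known results.

- **(F1)** Multiplication by a piecewise smooth function is bounded on the Sobolev space $H^\beta(\mathbb T)$ for $0\le\beta<1/2$ [15].
- **(F2)** The projections onto intervals of frequencies are uniformly bounded on $L^2(\mathbb T,\operatorname{dist}(t,0)^{1/2}dt)$ [6].
- **(F3)** Let $h$ be holomorphic in a domain, with $|h|\le1$ there and $|h|\le\delta<1$ on a fixed disc. Then $|h|\le\delta^\theta$ on any fixed compact subset, where $\theta>0$ does not depend on $h$ or $\delta$ (the two-constants theorem [12, Section 4.3]).
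- **(F4)** Let $T$ be a closed operator such that $T-\lambda$ has closed range and finite-dimensional kernel for all $\lambda$ in a domain. Then $\dim\ker(T-\lambda)$ is constant off a discrete subset of that domain [7, Theorem IV.5.31].

To treat all the factors at once, we work on the union of $p$ circles $\mathbb M=\mathbb T\times\mathbb Z/p\mathbb Z$, with normalized Lebesgue measure. Different circles are at distance $\pi$. The map $\gamma(t,c)=(gt,c+1)$ preserves the measure and is ergodic. Let $f$ be the function on $\mathbb M$ equal to $\overline{f_c}$ on the $c$-th circle, and let $X\subset\mathbb M$ be its set of singular points.

For $y\in\mathbb M$ and $\xi\in\mathbb Z$, let $e_{y,\xi}$ equal $e^{i\xi(t-y)}$ on the circle of $y$ and zero elsewhere. Fourier multipliers act on each circle separately. Let $P_n$ project onto the frequencies $0\le\xi<n$, let $P=P_\infty$, and let $\Lambda$ be the multiplier $\max(1,|\xi|)$. We write $\|u\|_\sigma=\|\Lambda^\sigma u\|_{L^2}$ and $H^\sigma_+=PH^\sigma$. Define
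$$\mathcal Du(y)=\frac1g\sum_{\gamma y'=y}u(y'),\qquad \mathcal Lu=\mathcal D(fu),\qquad\mathcal L_n=P_n\mathcal LP_n .$$
Then $\mathcal De_{y,\xi}=e_{\gamma y,\xi/g}$ if $g$ divides $\xi$, and $\mathcal De_{y,\xi}=0$ otherwise. By the Cauchy–Schwarz inequality, the norm of $\mathcal L$ on $L^2$ is at most $\rho_0:=\max_c\rho_g(f_c)$.

The operator $\mathcal L_n$ maps functions on the $c$-th circle to functions on the next one, with matrix $T_{n,g}(f_c)^*$. Therefore
$$\det(I-z\mathcal L_n)=\det(I-z^pA_n^*).\tag{2.1}$$

## 3. Spectral distribution results for the sequences of products

**Theorem 3.1.** *If $g\ge2$ and $f_1,\dots,f_p$ are piecewise smooth, then $N_n(r)=O(\log n)$ for every $r>0$.*

**Theorem 3.2.** *Let $g\ge2$ and let $f_1,\dots,f_p$ be piecewise smooth. Put $G=\prod_cG(f_c)$ and $\rho=\prod_c\rho_g(f_c)$. Assume that*

- **(h1)** *$\inf|f_c|>0$ for every $c$;*
- **(h2)** *the vector listing the singular points of $f_1$, then those of $f_2$, and so on, is nonempty and $g$-typical;*
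- **(h3)** *$\rho<g^{p/2}G$.*

*Let $J_k$ be the number of these singular points of order at most $k$.*

*(a) There is a set $\mathcal N$ of logarithmic density one such that, for every continuous $F:\mathbb C\to\mathbb C$ vanishing near $0$,*
$$\lim_{n\to\infty,\ n\in\mathcal N}\ \frac1{\log_gn}\sum_{j=1}^nF(\lambda_j(A_n))=\sum_{k\ge1}\frac{J_k}{p}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}F\big(Gg^{-pk}e^{it}\big)\,dt .$$

*(b) If $k\ge1$ and $\rho\, g^{-p(k+1/2)}<r<Gg^{-pk}$, then*
$$N_n(r)=\frac{J_1+\dots+J_k}{p}\,\log_gn+O^*(1).$$

The proof of Theorem 3.2 needs several intermediate results. We first reduce the problem to a determinant $D_n$ of fixed size. Its entries are essentially partial Fourier sums of certain distributions $\nu_\alpha$, evaluated on $\gamma X$. We then magnify these distributions, show that the limiting determinant is almost surely nonzero, and count the zeros of $D_n$.

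### Reduction to a determinant of fixed size

Fix an integer $k\ge1$ and $\sigma=k+\beta$ with $0\le\beta<1/2$. Let
$$\mathcal I=\{(x,j):x\in X,\ o(x)\le j\le k\},\qquad|\mathcal I|=J_1+\dots+J_k .$$
For $\alpha=(x,j)\in\mathcal I$ and $u\in H^\sigma$, let $\Phi_\alpha u$ be the jump of $(fu)^{(j-1)}$ at $x$. Put
$$b_\alpha=\frac1{2\pi}\sum_{\xi\ge1}(ig\xi)^{-j}e_{\gamma x,\xi},\qquad\mathcal Ru=P\mathcal Lu-\sum_{\alpha\in\mathcal I}(\Phi_\alpha u)\,b_\alpha .$$
Integrating by parts $k$ times in the Fourier coefficients of $fu$ gives
$$(\mathcal Ru)^{(k)}=g^{-k}(P-P_1)\,\mathcal D\sum_{m=0}^k\binom kmf^{(k-m)}u^{(m)},\qquad P_1\mathcal Ru=P_1\mathcal Lu.\tag{3.1}$$
By (F1), $\mathcal R:H^\sigma\to H^\sigma_+$ is bounded.

Write $\mathcal C_\varphi=\Lambda^\beta\varphi\Lambda^{-\beta}-\varphi$. For piecewise smooth $\varphi$, this operator is bounded on $L^2$. For smooth $\varphi$ it is compact, being a norm-convergent sum of weighted shifts whose weights tend to zero. The terms $m<k$ in (3.1) give compact operators, so on $H^0_+$
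$$\Lambda^\sigma\mathcal R\Lambda^{-\sigma}=g^{-\sigma}P(\mathcal L+\mathcal D\mathcal C_f)+\text{a compact operator}.\tag{3.2}$$

With $\mathcal R_n=P_n\mathcal RP_n$, we have
$$\det(I-z\mathcal L_n)=\det(I-z\mathcal R_n)\,D_n(z),\tag{3.3}$$
where
$$D_n(z)=\det\big[\delta_{\alpha\alpha'}-z\Phi_\alpha(I-z\mathcal R_n)^{-1}P_nb_{\alpha'}\big]_{\alpha,\alpha'\in\mathcal I}.$$

**Lemma 3.1.** *Let $r_0\rho_0<g^\sigma$, and suppose that $\beta=0$ or that (h2) holds. For large $n$, $\det(I-z\mathcal R_n)$ has the same zeros in $|z|<r_0$ as a holomorphic function $\Delta_n$ with $\Delta_n(0)=1$, and $\Delta_n$ converges locally uniformly to a function $\Delta$.*

*On $\Omega=\{|z|<r_0:\Delta(z)\ne0\}$, the operator $I-z\mathcal R$ is invertible on $H^\sigma_+$. On each compact subset of $\Omega$, the inverses $(I-z\mathcal R_n)^{-1}$ are uniformly bounded on $H^\sigma_+$ for large $n$.*

*Proof.* We claim that, for some $n_0$ and $C$,
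$$\|u\|_\sigma\le C\|(I-z\Pi\mathcal R)u\|_\sigma\tag{3.4}$$
whenever $|z|\le r_0$, $n_0<n\le\infty$, $\Pi=P_n-P_{n_0}$ and $u=\Pi u$.

Suppose not. Then there are sequences of $z$, of $\Pi$ with $n_0\to\infty$, and of unit vectors $v=\Lambda^\sigma u=\Pi v$ in $L^2$, along which $(I-z\Pi\mathcal R)u\to0$ in $H^\sigma$. We omit the index of the sequence. Since $v\to0$ weakly, (3.2) gives
$$v=\sum_{l\ge0}(\zeta\Pi\mathcal L)^l\,\zeta\Pi\mathcal D\mathcal C_fv+o(1),\qquad\zeta=zg^{-\sigma}.\tag{3.5}$$
The series converges uniformly because $r_0\rho_0<g^\sigma$. We reach a contradiction by showing that $\mathcal C_fv\to0$. For $\beta=0$ this is trivial, so assume (h2).

Call a bounded sequence in $L^2$ *concentrated* on a finite set $\Gamma$ if it tends to zero in $L^2$ outside every neighbourhood of $\Gamma$. Such a sequence tends to zero in $L^1$, and weakly in $L^2$. The kernel of $\Pi$ is bounded by $C/\operatorname{dist}(y,y')$, so $\Pi$ preserves concentration on $\Gamma$. The operators $\mathcal D$ and $\mathcal L$ turn it into concentration on $\gamma\Gamma$.

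If $\chi$ is smooth and vanishes near $X$, then
$$\chi\mathcal C_f=\mathcal C_{\chi f}-\mathcal C_\chi(f+\mathcal C_f)\quad\text{and}\quad\mathcal C_f\chi=\mathcal C_{\chi f}-(f+\mathcal C_f)\mathcal C_\chi$$
are compact. By the first identity, $\mathcal C_fv$ is concentrated on $X$. So the $l$-th term of (3.5) is concentrated on $\gamma^{l+1}X$, which is disjoint from $X$. By the second identity, its image under $\mathcal C_f$ tends to zero. Hence $\mathcal C_fv\to0$, and (3.4) is proved.

By (3.4) and continuation from $z=0$, the operators $I-z\Pi\mathcal R\Pi$ are uniformly invertible. As $n\to\infty$ they converge strongly, and so do their inverses. Thus the Schur complement of this block in $I-z\mathcal R_n$ is a uniformly bounded holomorphic matrix of size $pn_0$. It converges to the corresponding Schur complement in $I-z\mathcal R$. Take $\Delta_n$ and $\Delta$ to be the determinants of these matrices. ∎

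*Proof of Theorem 3.1.* Take $r_0>r^{-1/p}$, and take $\sigma=k$ so large that $r_0\rho_0<g^k$. The function $\Delta_nD_n$ is holomorphic in $|z|<r_0$, equals $1$ at $0$, and has the same zeros as $\det(I-z\mathcal L_n)$. We have $\|P_nb_\alpha\|_\sigma=O(n^{k})$. So $\Delta_nD_n=O(n^C)$ on a fixed circle in $\Omega$ of radius greater than $r^{-1/p}$. Jensen's formula and (2.1) finish the proof. ∎

From now on we assume (h1)–(h3). Multiplying the $f_c$ by positive constants with product $1$, we arrange that $\rho_0=\rho^{1/p}$. Put $G_0=G^{1/p}=\exp\int_{\mathbb M}\log|f|$, so that $G_0\le\rho_0<\sqrt g\,G_0$.

Fix $k$, $\sigma$, $r_0$ as in Lemma 3.1, and a closed annulus
$$\mathbb A=\{r_1\le|z|\le r_2\}\subset\Omega,\qquad r_1<r_2,\qquad r_1G_0=g^s,\qquad s>k.$$
Note that $s<\sigma$. We may take $\sigma$ close to $k+1/2$, and the zeros of $\Delta$ are isolated. So such annuli can be placed in any subinterval of the range of radii
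$$g^k/G_0<|z|<g^{k+1/2}/\rho_0 .\tag{3.6}$$
This range is nonempty by (h3).

For $z\in\Omega$ define distributions $\nu_\alpha\in H^{-\sigma}$ by
$$\nu_\alpha=\Phi_\alpha(I-z\mathcal R)^{-1}P .$$
If $u_n=(I-z\mathcal R_n)^{-1}P_nb_{\alpha'}$, then $(I-z\mathcal R)u_n=P_nb_{\alpha'}-z(P-P_n)\mathcal Ru_n$. Hence
$$\Phi_\alpha u_n=\nu_\alpha(P_nb_{\alpha'})-z\,\nu_\alpha\big((P-P_n)\mathcal Ru_n\big).\tag{3.7}$$
The next lemma will show that the last term is negligible.

**Lemma 3.2.** *Let $\alpha'=(x,j)$. There is $c>0$ such that, uniformly for $z\in\mathbb A$,*
$$(P-P_n)\mathcal Ru_n=\sum_{x'\in X}\sum_{\xi\ge n}B_{x'}(\xi)\,e_{\gamma x',\xi}+w_n,$$
*where $\|w_n\|_\sigma\le C$, $B_{x'}\in C^1[n,\infty)$, and*
$$|B_{x'}(\xi)|+\xi|B_{x'}'(\xi)|\le Cn^{-j-c}(n/\xi)^{k+1}.$$

*Proof.* We first prove that
$$|P_{n'}u_n^{(m)}(x')|\le Cn^{k-j+1-c}\qquad(n'\le n,\ m\le k,\ x'\in X).\tag{3.8}$$
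On compact subsets of $\Omega$, Lemma 3.1 gives $\|u_n\|_\sigma\le Cn^{\sigma-j+1/2}$. Since $\sigma-k<1/2$, the Cauchy–Schwarz inequality yields, on each circle,
$$\sum_{\eta<n}\max(1,\eta)^k|\hat u_n(\eta)|\le Cn^{k-j+1}.\tag{3.9}$$
This gives (3.8) with $c=0$.

For small $z$ we use the norms
$$|u|_y=\|P_1u\|_0+\|\operatorname{dist}(\cdot,y)^{1/4}u^{(k)}\|_0 .$$
They control $\|u^{(k)}\|_{L^1}$, and hence $\|u^{(m)}\|_{L^\infty}$ for $m<k$. Uniformly in $n$, $n'\le n$ and $y$, we have
$$|P_n\mathcal Ru|_{\gamma y}\le C|u|_y,\qquad|P_nb_{\alpha'}|_{\gamma x}\le Cn^{k-j+1/4},\qquad|P_{n'}u^{(m)}(x')|\le\frac{Cn^{1/2}|u|_y}{\operatorname{dist}(x',y)}.$$
The first bound follows from (3.1), (F2) and $\operatorname{dist}(\gamma y',\gamma y)\le g\operatorname{dist}(y',y)$. The second follows from $|\sum_{\xi<n}\xi^{k-j}e^{i\xi t}|\le Cn^{k-j}\min(n,1/|t|)$. The third is the Cauchy–Schwarz inequality against the Dirichlet kernel.

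The Neumann series for $u_n$ therefore bounds the left side of (3.8) by
$$Cn^{k-j+3/4}\sum_{l\ge0}(C|z|)^l/d_{l+1}.$$
The series converges for small $z$. Now (F3), in a relatively compact subdomain of $\Omega$ containing $0$ and $\mathbb A$, gives (3.8).

At a frequency $\zeta\ge1$, the Fourier coefficient of $f^{(k-m)}$ is a fixed linear combination of the numbers $e^{-i\zeta x'}\zeta^{-q}$, $1\le q\le k$, plus $O(\zeta^{-k-1})$. Insert this in (3.1), and note that $g\xi-\eta\ge\xi$ for $\eta<n\le\xi$. By (3.9), the remainders contribute Fourier coefficients $O(\xi^{-k-1})$. These form $w_n$. The other terms make $B_{x'}$ a fixed linear combination of the functions
$$\xi^{-k}\sum_{\eta<n}(g\xi-\eta)^{-q}\,\widehat{u_n^{(m)}}(\eta)\,e^{i\eta x'} .$$
Summation by parts in $\eta$ and (3.8) give the required bounds. ∎

### The distributions $\nu_\alpha$

In the next three lemmas, $\nu=\sum_\alpha c_\alpha\nu_\alpha$ with fixed coefficients, and $\nu^0=\nu\circ(I-P_1)$. The difference $\nu-\nu^0$ is smooth.

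**Lemma 3.3.** *For $z\in\mathbb A$ there is $E\in C^\infty(\mathbb M\setminus X)$ such that*
$$\nu^0(u)=z\,\nu^0(\mathcal Lu)+\int_{\mathbb M}Eu\qquad\big(u\in C_c^\infty(\mathbb M\setminus X)\big).\tag{3.10}$$
*For each $m$ there is $C_m$ such that $E^{(m)}(y)=O(\operatorname{dist}(y,X)^{-C_m})$, uniformly in $z$.*

*Proof.* Put $\Phi=\sum c_\alpha\Phi_\alpha$ and $u^-=(I-P)u$. We have $\nu(u)=\Phi Pu+z\nu(\mathcal RPu)$. Also $\Phi u=0$ and $\mathcal Ru=P\mathcal Lu$. Therefore
$$\nu(u)-z\nu(\mathcal Lu)=-\Phi u^--z\nu(\mathcal Ru^-).$$
Let $u$ be supported at distance at least $d$ from $X$. Take a smooth cutoff $\chi$ equal to $1$ within distance $d/4$ of $X$ and to $0$ beyond $d/2$. Then
$$\Phi u^-=\Phi(\chi u^-),\qquad\mathcal Ru^-=\mathcal R(\chi u^-)+\mathcal DP\big((1-\chi)fu^-\big).$$
Off the diagonal, $I-P$ has the smooth kernel $1/(e^{it}-1)$. The map $u\mapsto P((1-\chi)fu^-)$ is a Hankel operator with smooth symbol. So, for every $m$, both $\chi u^-$ and $P((1-\chi)fu^-)$ have $H^\sigma$ norm $O(d^{-C_m}\|u\|_{-m-1})$.

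By duality, this proves the lemma with $\nu$ in place of $\nu^0$. Passing to $\nu^0$ changes $E$ by a piecewise smooth function. ∎

**Lemma 3.4.** *For $z\in\mathbb A$ outside a countable set, and every $(c_\alpha)\ne0$, the distribution $\nu$ is not smooth on any nonempty open set.*

*Proof.* Suppose that $\nu$ is smooth on a nonempty open set. By (3.10) and (h1), smoothness near $y\notin X$ implies smoothness near $\gamma y$. By (t1), $\gamma$ is injective on $O=\bigcup_{l\ge0}\gamma^lX$. So every point of $\mathbb M$ has a preimage $y'\notin O$. The iterated preimages of $y'$ avoid $X$ and are dense. It follows that $\nu$ is smooth everywhere.

For $u\in H^\sigma_+$ we may now write
$$\nu(u)-z\nu(\mathcal Lu)=\sum_\alpha\big(c_\alpha-z\nu(b_\alpha)\big)\Phi_\alpha u .$$
The left side is continuous in the $L^2$ norm. On the function $e^{i\xi t}$ on the circle of $x$, the functional $\Phi_{(x,j)}$ equals $e^{i\xi x}$ times a polynomial in $\xi$ of exact degree $j-o(x)$. A nonzero sum of such exponential polynomials does not tend to zero. So no nontrivial combination of the $\Phi_\alpha$ is $L^2$-continuous, and both sides vanish.

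The same fact shows that $\nu\ne0$, since $\nu(I-z\mathcal R)=\sum c_\alpha\Phi_\alpha$ on $H^\sigma_+$. Thus $\nu=\langle\cdot,v\rangle$, where $v\in H^0_+$ is a smooth eigenvector, with eigenvalue $1/\bar z$, of
$$Tv=P(\bar f\cdot v\circ\gamma).$$

It remains to show that only countably many eigenvalues of $T$ have smooth eigenvectors. Since $\gamma$ is injective on $X$, there is a smooth $\chi$ vanishing near $X$, with $0\le\chi\le1$ and $\mathcal D|\chi f|^2\ge c^2>0$. As in the proof of Lemma 3.3, $(I-P)(\bar f\cdot v\circ\gamma)$ is smooth near the support of $\chi$, with derivatives $O(\|v\|_0)$. Hence
$$\chi\,(Tv)^{(m)}=g^m\chi\bar f\cdot v^{(m)}\circ\gamma+O(\|v\|_{m-1})\quad\text{in }L^2.$$
On the domain $\{v\in H^m_+:Tv\in H^m\}$, the operator $T$ is closed, and this identity gives
$$\|(T-\lambda)v\|_m\ge(cg^m-|\lambda|)\|v\|_m-C'_m\|v\|_{m-1}.$$
So $T-\lambda$ has closed range and finite-dimensional kernel for $|\lambda|<cg^m$. It is injective for $|\lambda|>\rho_0$. Choose $m$ with $cg^m>\rho_0$ and apply (F4). ∎

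### Magnification along backward orbits

Fix $s'\in(k,s)$, and fix $\varepsilon\in(0,1/2)$ with $(2\sigma+C_0+2)\varepsilon<s-s'$. Let $\mathcal H$ be the Hilbert space of functions $a$ on $\mathbb R$ with norm
$$\|a\|_{\mathcal H}^2=\int(1+|\eta|)^{2\sigma}\big(|a|^2+|a'|^2\big)\,d\eta .$$
If $a(\eta)=\hat\psi(\eta)=\int\psi(t)e^{-i\eta t}dt$, this norm is equivalent to $\|\psi\|_{H^\sigma}+\|t\psi\|_{H^\sigma}$.

A *path* is a finite or infinite sequence $\omega=(\omega_0,\omega_1,\dots)$ in $\mathbb M$ with $\gamma\omega_{l+1}=\omega_l$. It is *$K$-regular* if, for all its indices $l\ge K$,
$$\operatorname{dist}(\omega_l,X)\ge g^{-\varepsilon l},\qquad|f(\omega_1)\cdots f(\omega_l)|\ge G_0^l\,g^{-\varepsilon l}.$$
Put $F_l(\omega)=z^lf(\omega_1)\cdots f(\omega_l)$, and define $Z^l_\omega\in\mathcal H'$ by
$$Z^l_\omega[a]=F_l(\omega)^{-1}\sum_{\xi\ge1}a(\xi/g^l)\,\nu(e_{\omega_l,\xi}).$$
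This is the Fourier transform of a normalized copy of $\nu^0$, magnified $g^l$ times around $\omega_l$.

**Lemma 3.5.** *For fixed $K$, the following hold uniformly over $K$-regular paths and $z\in\mathbb A$.*

*(i) $|Z^l_\omega[a(Y\cdot)]|\le CY^{-s'}\|a\|_{\mathcal H}$ for all $l$ and all $Y\ge1$.*

*(ii) $\sup_{l'\ge l}\|Z^{l'}_\omega-Z^l_\omega\|_{\mathcal H'}\to0$ as $l\to\infty$.*

*In particular, an infinite $K$-regular path has a limit $Z^\infty_\omega$, which satisfies (i). If $Z^\infty_\omega=0$ and $\operatorname{dist}(\omega_l,X)\ge l^{-2}$ for large $l$, then $\nu$ is smooth on a nonempty open set.*

*Proof.* *Step 1: compact support.* Fix $Y\ge1$. For $\psi\in C_c^\infty(-1,1)$ write $Z^l(\psi)=Z^l_\omega[\hat\psi(Y\cdot)]$. Let $l_0$ be the least integer $\ge K$ with $g^{(1-\varepsilon)l_0}\ge4Y$.

We have $\nu\in H^{-\sigma}$ and $|F_l|\ge c\,g^{(s-\varepsilon)l}$. Together with the sampling inequality $\sum_\xi|A(h\xi)|^2\le C(1+1/h)\|A\|^2_{H^1(\mathbb R)}$, this gives
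$$|Z^l(\psi)|\le Cg^{-(s-\varepsilon)l}(g^l/Y)^\sigma(1+g^l/Y)^{1/2}\|\psi\|_{H^\sigma}.$$
Since $\sigma>s$ and $g^{l_0}\le CY^{1/(1-\varepsilon)}$, we obtain for $l\le l_0$
$$|Z^l(\psi)|\le CY^{-s'}\|\psi\|_{H^\sigma}.\tag{3.11}$$

For $l\ge l_0$, the points $\omega_l+Yt/g^l$ with $|t|\le2$ stay at distance at least $g^{-\varepsilon l}/2$ from $X$. So the function $h_l(t)=f(\omega_l+Yt/g^l)/f(\omega_l)$ satisfies $h_l-1=O(Yg^{-l})$ in every $C^m[-2,2]$.

By Poisson summation, $u=\sum_{\xi\in\mathbb Z}\hat\psi(Y\xi/g^l)e_{\omega_l,\xi}$ is supported on this arc, where it equals $2\pi g^lY^{-1}\psi(t)$. Consequently $\mathcal Lu$ is $f(\omega_l)$ times the function built in the same way from $h_l\psi$ and the index $l-1$. Iterating (3.10), we get for $l_0\le l\le l'$
$$Z^{l'}(\psi)=Z^l(H_l\psi)+\sum_{q=l+1}^{l'}\frac1{pF_q}\int E(\omega_q+Yt/g^q)\,H_q(t)\psi(t)\,dt.\tag{3.12}$$
Here $H_q=h_{q+1}\cdots h_{l'}$, which is $1+O(Yg^{-q})$ in every $C^m[-2,2]$.

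By Lemma 3.3 and the choice of $\varepsilon$, the sum in (3.12) is $O(g^{-s'l}\|\psi\|_{H^\sigma})$. Taking $l=l_0$ extends (3.11) to all indices. Then apply (3.11) to $(H_l-1)\psi$ and use $s'>1$. This gives
$$|Z^{l'}(\psi)-Z^l(\psi)|\le Cg^{-l}\|\psi\|_{H^\sigma}\qquad(l_0\le l\le l').\tag{3.13}$$

*Step 2: general test functions.* By density, let $a=\hat\psi$ with $\psi\in C_c^\infty(\mathbb R)$. A smooth dyadic partition of unity writes $\psi$ as a sum of pieces supported in $|t|<2^q$, $q\ge0$, of $H^\sigma$ norm $O(2^{-q}\|a\|_{\mathcal H})$. After rescaling the pieces,
$$a=\sum_q\hat\psi_q(2^q\cdot),\qquad\psi_q\in C_c^\infty(-1,1),\qquad\|\psi_q\|_{H^\sigma}\le C2^{q(\sigma-1/2)}\|a\|_{\mathcal H}.$$
Since $\sigma-1/2<k<s'$, summing (3.11) with $2^qY$ in place of $Y$ proves (i). For (ii), use (3.13) for bounded $q$ and (3.11) for the tail.

*Step 3: the last assertion.* In (3.12) take $Y=1$ and $l=l_0$, and let $l'\to\infty$. Each derivative of $E$ grows at most polynomially in $q$ on the arcs involved. Hence $\sum_qF_q^{-1}E(\omega_q+t/g^q)H_q(t)$ converges in $C^\infty$. The limit of $H_l$ is smooth and nowhere zero. So $Z^\infty_\omega=0$ implies that $\nu^0$ is smooth near $\omega_{l_0}$. ∎

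We next apply a sharp frequency cutoff. For $\tau\in[1,g]$, let $\chi_{\tau,h}$ equal $1$ on $(-\infty,\tau-h]$ and $0$ on $[\tau,\infty)$, and be linear in between. Every $Z\in\mathcal H'$ has a Riesz representation $Z[a]=\int(U_0a+U_1a')$. At each Lebesgue point $\tau$ of $U_1$, the limit
$$Z_\tau[a]=\lim_{h\downarrow0}Z[a\chi_{\tau,h}]=\int_{-\infty}^\tau(U_0a+U_1a')-U_1(\tau)a(\tau)$$
exists for all $a\in\mathcal H$. Therefore
$$\int_1^g\|Z_\tau\|^2\,d\tau\le C\|Z\|^2.\tag{3.14}$$
For $Z=Z^l_\omega$ with $l$ finite, $Z_\tau$ is obtained by restricting the sum to $\xi<\tau g^l$.

Choose $\varphi\in C_c^\infty(0,g^2)$ with $\sum_{q\ge0}\varphi(g^q\eta)=1$ on $(0,g]$. For $Z$ satisfying Lemma 3.5(i) and $b\in C^1[0,g^2]$, put
$$\mathcal M(Z,\tau;b)=\sum_{q\ge0}Z_\tau\big[b(\eta)\eta^{-k}\varphi(g^q\eta)\big].$$
For $q\ge3$ the cutoff has no effect, and the $q$-th term is $O(g^{q(k-s')}\|b\|_{C^1})$. So the series converges and is continuous in $b$.

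Write $Z^l_{\alpha,\omega}$ for the functional built from $\nu_\alpha$. For a family of paths $\boldsymbol\omega=(\omega^x)_{x\in X}$, define the square matrix $M^l(\boldsymbol\omega,\tau)$, indexed by $\mathcal I$, by
$$M^l_{\alpha,(x,j)}=\mathcal M\big(Z^l_{\alpha,\omega^x},\tau;\eta^{k-j}\big).$$
For finite $l$ this makes sense for all paths, and
$$M^l_{\alpha,(x,j)}=F_l(\omega^x)^{-1}\sum_{1\le\xi<\tau g^l}(\xi/g^l)^{-j}\,\nu_\alpha(e_{\omega^x_l,\xi}).\tag{3.15}$$
By Lemma 3.5 and (3.14), uniformly over $K$-regular families and $z\in\mathbb A$,
$$\|M^l\|_{L^2(d\tau)}\le C,\qquad\sup_{l'\ge l}\|M^{l'}-M^l\|_{L^2(d\tau)}\to0\quad(l\to\infty).\tag{3.16}$$
For infinite paths, $l'=\infty$ is allowed here.

Let $\Sigma$ be the space of infinite paths, with the probability measure under which every $\omega_l$ is uniform on $\mathbb M$. This measure is invariant under the shift $S\omega=(\omega_{l+1})_l$ and under the translations $\omega+t=(\omega_l+t/g^l)_l$. By the ergodic theorem and the Borel–Cantelli lemma, almost every path is $K$-regular for some $K$ and satisfies $\operatorname{dist}(\omega_l,X)\ge l^{-2}$ for large $l$.

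**Proposition 3.1.** *Let $z\in\mathbb A$ lie outside the countable set of Lemma 3.4. Then $\det M^\infty(\boldsymbol\omega,\tau)\ne0$ for almost every $(\boldsymbol\omega,\tau)\in\Sigma^X\times[1,g]$.*

*Proof.* The definitions give, whenever the paths involved are regular,
$$Z^\infty_{S\omega}[a]=zf(\omega_1)\,Z^\infty_\omega[a(g\cdot)],\qquad Z^\infty_{\omega+t}[a]=\kappa(\omega,t)\,Z^\infty_\omega[e^{-it\eta}a].\tag{3.17}$$
The factor $\kappa(\omega,t)=\prod_{l\ge1}f(\omega_l)/f(\omega_l+t/g^l)$ is nonzero and does not depend on $\nu$.

For $0<R\le\infty$, let $V(\omega,R)$ be the space of vectors $(c_\alpha)$ for which $\sum c_\alpha Z^\infty_{\alpha,\omega}$ vanishes on $(0,R)$. Every such combination vanishes on $(-\infty,0)$. If it also vanishes on $(0,\infty)$, it is supported at $0$. Letting $Y\to\infty$ in Lemma 3.5(i) then shows that it is zero. By Lemmas 3.5 and 3.4, $V(\omega,\infty)=\{0\}$ almost surely.

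By (3.17), $V(\omega,1)=V(S^q\omega,g^q)$. So the expectation of $\dim V(\omega,1)$ equals that of $\dim V(\omega,g^q)$, which tends to zero as $q\to\infty$. Thus, almost surely, the $Z^\infty_{\alpha,\omega}$ are linearly independent on $(0,1)$.

Fix a family $\boldsymbol\omega$ of such paths, and a $\tau$ at which all the cutoffs exist. Consider the entire functions
$$\Psi_{\alpha,x}(t)=\mathcal M\big(Z^\infty_{\alpha,\omega^x},\tau;e^{-it\eta}\big).$$
For each $x$, the functions $\Psi_{\alpha,x}$, $\alpha\in\mathcal I$, are linearly independent. Indeed, a relation among them gives a combination $Z$ with $\mathcal M(Z,\tau;b)=0$ for every polynomial $b$, hence for every $b\in C^1$. Then $Z$ vanishes on $(0,1)$.

Now translate each $\omega^x$ by $t_x$. By (3.17), $\det M^\infty$ becomes a nonzero multiple of the generalized Wronskian
$$W(\mathbf t)=\det\big[\Psi^{(k-j)}_{\alpha,x}(t_x)\big]_{\alpha,(x,j)\in\mathcal I}.$$
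We show that $W\not\equiv0$. Start with $V=\mathbb C^{\mathcal I}$, and treat the points $x$ with $o(x)\le k$ one at a time. The point $x$ contributes $m=k-o(x)+1$ columns, formed by the derivatives of orders $0,\dots,m-1$. Any $m$ independent elements of $V$ give independent entire functions $\sum c_\alpha\Psi_{\alpha,x}$, whose Wronskian is nonzero at some real $t_x$. For this $t_x$, the $m$ columns are independent linear forms on $V$. Replace $V$ by their common kernel and continue. At the end $V=\{0\}$, so $W(\mathbf t)\ne0$.

Since $W$ is analytic, it is nonzero for almost every $\mathbf t\in\mathbb R^X$. Fubini's theorem and translation invariance finish the proof. ∎

### Return to the finite matrices

For $x\in X$ and $L\ge1$, let $\omega^{x,L}=(\gamma^{L+1-l}x)_{0\le l\le L}$. This path ends at $\gamma x$, and
$$F_L(\omega^{x,L})=z^Lf(\gamma x)\cdots f(\gamma^Lx).$$

**Lemma 3.6.** *(i) Every weak limit of the empirical measures of the sequence $((\gamma^qx)_{x\in X})_{q\ge1}$ in $\mathbb M^X$ is at most $p^{|X|}$ times Lebesgue measure.*

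*(ii) For each $x\in X$, $L^{-1}\sum_{q=1}^L\log|f(\gamma^qx)|\to\log G_0$.*

*(iii) The upper density of the set of $L$ for which $\omega^{x,L}$ is not $K$-regular tends to zero as $K\to\infty$.*

*Proof.* By (t1), every limit projects to Lebesgue measure on $\mathbb T^X$. This gives (i). Its marginals are $\gamma$-invariant and absolutely continuous, so by ergodicity they equal Lebesgue measure. Thus each orbit is equidistributed in $\mathbb M$, which gives (ii).

For (iii), put $t_q=\log_g(1/d_q)$. If the distance condition fails for $L$, then some $q\le L$ has $t_q>\varepsilon(L+1-q)\ge\varepsilon K$. Each such $q$ accounts for at most $t_q/\varepsilon\le t_q^2/(\varepsilon^2K)$ values of $L$. By (t2), these $L$ have upper density $O(1/K)$.

For the product condition, let $\phi=\log|f/G_0|$ and $\phi_m=|m^{-1}\sum_{q<m}\phi\circ\gamma^q|$. Then $\int\phi_m\to0$ by the ergodic theorem. Over any interval of indices,
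$$\Big|\sum\phi(\gamma^qx)\Big|\le\sum\phi_m(\gamma^qx)+2m\|\phi\|_\infty .$$
Let $K$ be large in terms of $m$. If the product condition fails for $L$, then some average of $\phi_m(\gamma^qx)$ over an interval ending at $L$ exceeds $(\varepsilon/2)\log g$. By equidistribution and the discrete Hardy–Littlewood maximal inequality, these $L$ have upper density $O(\int\phi_m)$. ∎

**Proposition 3.2.** *Let $\mathbb A'$ be a closed concentric annulus in the interior of $\mathbb A$. Let $z_0$ be an interior point of $\mathbb A'$ outside the countable set of Lemma 3.4. For $g^L<n\le g^{L+1}$, define $\Theta_n$ by*
$$D_n(z)=\Theta_n(z)\prod_{(x,j)\in\mathcal I}g^{-jL}z^Lf(\gamma x)\cdots f(\gamma^Lx).\tag{3.18}$$
*Then $\sup_{\mathbb A'}|\Theta_n|=O^*(1)$ and $1/\Theta_n(z_0)=O^*(1)$.*

*Proof.* Write $n=\lceil\tau g^L\rceil$ with $\tau\in(1,g]$. The *size* of a set of pairs $(L,\tau)$ will mean the upper limit of the Cesàro means, in $L$, of the measures of its sections. Each $n$ corresponds to an interval of $\tau$ of length $g^{-L}\ge1/n$. So the upper logarithmic density of a set of $n$ is at most a constant times the corresponding size.

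Divide the column $(x,j)$ of the matrix defining $D_n$ by $g^{-jL}F_L(\omega^{x,L})$. The new determinant is $\Theta_n$. We claim that the entry in row $\alpha$ of this column becomes
$$-\frac{z}{2\pi(ig)^j}\,M^L_{\alpha,(x,j)}+O(n^{-c})\Big(1+\sum_{x'\in X}\|Z^{x'}-Z^{x'}_\tau\|\Big).\tag{3.19}$$
Here $M^L$ is evaluated on the paths $\omega^{x,L}$, and $Z^{x'}=Z^L_{\alpha,\omega^{x',L}}$.

The main term comes from (3.7) and (3.15). By Lemma 3.6(ii), the divisor has modulus at least $n^{s-k-o(1)}$. So $\delta_{\alpha\alpha'}$ and $\nu_\alpha(w_n)$ contribute $O(n^{-c})$. The remaining terms of Lemma 3.2 give
$$\nu_\alpha\Big(\sum_{\xi\ge n}B_{x'}(\xi)e_{\gamma x',\xi}\Big)=F_L(\omega^{x',L})\,(Z^{x'}-Z^{x'}_\tau)[a],$$
where $a$ is an extension of $B_{x'}(g^L\cdot)$ to $\mathbb R$. Since $\sigma<k+1/2$, we can take $\|a\|_{\mathcal H}\le Cn^{-j-c}$. Finally, $|F_L(\omega^{x',L})/F_L(\omega^{x,L})|=n^{o(1)}$. This proves (3.19), with a smaller $c$.

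Let $\delta>0$. By Lemma 3.6(iii), we can fix $K$ such that all the paths $\omega^{x,L}$ are $K$-regular outside a set of size at most $\delta$. Consider only such $L$. By (3.14) and (3.16), the entries (3.19) are bounded in $L^2(d\tau)$, and their error terms tend to zero in $L^2(d\tau)$. Both statements are uniform in $z\in\mathbb A$.

The entries are holomorphic in $z$. So their suprema over $\mathbb A'$ are controlled by their $L^2(\mathbb A)$ norms, and are also bounded in $L^2(d\tau)$. Chebyshev's inequality gives the first assertion.

Now let $z=z_0$. By Proposition 3.1, there is $c_0>0$ such that $\{|\det M^\infty|\le3c_0\}$ has measure less than $\delta$ in $\Sigma^X\times[1,g]$. By (3.16), $M^l\to M^\infty$ in measure. Using (3.16) once more, we can fix $l$ so large that:

- $\{|\det M^l|\le2c_0\}$ has measure less than $2\delta$;
- on every $K$-regular family of length $L\ge l$, we have $|\det M^L-\det M^l|\le c_0$ outside a set of $\tau$ of measure $\delta$.

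By (3.15), $M^l$ depends only on $((\omega_l^x)_x,\tau)\in\mathbb M^X\times[1,g]$, and is continuous off a closed null set. For our paths, $\omega^{x,L}_l=\gamma^{L+1-l}x$. By Lemma 3.6(i), the pairs $(L,\tau)$ with $|\det M^l|\le2c_0$ have size at most $2p^{|X|}\delta$.

Hence $|\det M^L|\ge c_0$ outside a set of size $O(\delta)$. By (3.19), $|\Theta_n(z_0)|$ is bounded below outside a set of size $O(\delta)$. ∎

*Proof of Theorem 3.2.* Let $\mu$ run over the eigenvalues of $\mathcal L_n$. We claim that, for every $k\ge1$ and every radius $R$ in the range (3.6),
$$\begin{aligned}\sum_{|\mu|>1/R}1&=|\mathcal I|\,L+O^*(1),\\ \sum_{|\mu|>1/R}\mu^{-q}&=O^*(1)\qquad(q=1,2,\dots),\\ \sum_{|\mu|>1/R}\log|\mu|&=\sum_{(x,j)\in\mathcal I}\Big(\sum_{l=1}^L\log|f(\gamma^lx)|-jL\log g\Big)+O^*(1).\end{aligned}\tag{3.20}$$
If $\mathcal I$ is empty, then $D_n=1$ and the claim follows from Lemma 3.1.

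Otherwise, consider the holomorphic functions $\Theta$ in the interior of $\mathbb A'$ with $|\Theta|\le M$ and $|\Theta(z_0)|\ge1/M$. They form a compact family that does not contain $0$. So each of them admits a circle $|z|=R'$ in $\mathbb A'$ on which $|\Theta|$, $1/|\Theta|$ and $|\Theta'|$ are bounded by a constant depending only on the family. By Proposition 3.2, this applies to $\Theta_n$ outside a set of $n$ of arbitrarily small upper logarithmic density.

By Lemma 3.1, $\det(I-z\mathcal R_n)$ has a bounded number of zeros inside that circle, and they stay away from $0$. By (3.18),
$$D_n'/D_n=|\mathcal I|L/z+\Theta_n'/\Theta_n.$$
Integrate $z^qD_n'/D_n$ over the circle for $q\ge0$, and apply Jensen's formula to $D_n$. In view of (3.3), this gives (3.20) with $R$ replaced by the $n$-dependent radius $R'$.

A fixed $R$ in (3.6) lies between two admissible annuli. The first relation, applied to both, shows that only $O^*(1)$ of the numbers $1/\mu$ lie between the two circles. This proves (3.20).

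By (2.1), the map $\mu\mapsto\bar\mu^{\,p}$ is $p$-to-one from the nonzero eigenvalues of $\mathcal L_n$ onto those of $A_n$. Since $L=\log_gn+O(1)$, the first relation in (3.20) is statement (b).

By Remark 2.1, there is a set $\mathcal N$ of logarithmic density one along which the errors in (3.20) are $o(L)$ for all $k$, all $q$ and all rational $R$. The measures $L^{-1}\sum_\mu\delta_\mu$ have uniformly bounded supports. By Theorem 3.1, they have bounded mass away from $0$. Let $\mathfrak m$ be a vague limit of them on $\mathbb C\setminus\{0\}$, along a subsequence of $\mathcal N$.

The first relation shows that $\mathfrak m$ gives no mass to the annuli $\rho_0g^{-k-1/2}<|\mu|<G_0g^{-k}$. We may therefore pass to the limit in (3.20), and the sums become integrals over $|\mu|\ge G_0g^{-k}$.

Let $\mathfrak m_1$ be the restriction of $\mathfrak m$ to $|\mu|\ge G_0/g$. For $k\ge2$, let $\mathfrak m_k$ be its restriction to $G_0g^{-k}\le|\mu|<G_0g^{1-k}$. Subtract the relations for $k-1$ from those for $k$, and use Lemma 3.6(ii). We get
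$$\int d\mathfrak m_k=J_k,\qquad\int\log|\mu|\,d\mathfrak m_k=J_k\log(G_0g^{-k}),\qquad\int\mu^{-q}\,d\mathfrak m_k=0\quad(q\ge1).$$
The first two identities force $\mathfrak m_k$ to be supported on the circle $|\mu|=G_0g^{-k}$. The third makes it uniform there. So the limit $\mathfrak m$ is unique. Pushing it forward by $\mu\mapsto\bar\mu^{\,p}$ and dividing by $p$ proves (a). ∎

**Remark 3.1.** Under (h1)–(h3), $J_k\ge1$ for large $k$. Hence $N_n(r)$ is unbounded for small $r$, and $\{A_n\}$ is not strongly clustered at zero. In particular, the order $\log n$ in Theorem 3.1 cannot be improved. If all the symbols are smooth on $\mathbb T$, then $D_n=1$, and Lemma 3.1 with $\beta=0$ gives a strong cluster.

## 4. Some examples

Condition (h3) holds for every $g\ge2$ if the symbols are unimodular. More generally, it holds if $\|f_c\|_\infty<\sqrt g\,G(f_c)$ for each $c$. For given symbols satisfying (h1), this is true for all large $g$. The counts below are meant in the sense of Theorem 3.2(a).

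**Example 1 (a pure jump).** Let $b\in\mathbb R\setminus\mathbb Z$, and let $f_1(t)=e^{ib(t-\theta)}$ for $\theta\le t<\theta+2\pi$. Then
$$T_{n,g}(f_1)=\frac{e^{2\pi ib}-1}{2\pi i}\left[\frac{e^{-i(r-gs)\theta}}{b-r+gs}\right]_{r,s=0}^{n-1}.$$
For every $g\ge2$ and almost every $\theta$, each circle $|\lambda|=g^{-k}$, $k\ge1$, attracts asymptotically $\log_gn$ eigenvalues. The limit does not depend on the size of the jump.

**Example 2 (a corner).** Let $f_1(t)=\exp(i(t-\theta)^2)$ for $|t-\theta|\le\pi$. This symbol is continuous, and its derivative has one jump. For almost every $\theta$, the limit is that of Example 1 with the outermost circle removed.

**Example 3 (a product).** Test 1 of [10] uses $f_1(t)=1+t+it^2$ and $f_2(t)=1+4t^3-it^2$ on $(-\pi,\pi]$. Theorem 3.1 gives $N_n(r)=O(\log n)$ for every $g\ge2$. Both jumps are at $\pi$, so (h2) fails and Theorem 3.2 does not apply to this pair. It does apply to $f_1(\cdot-\theta_1)$ and $f_2(\cdot-\theta_2)$, for large $g$ and almost every $(\theta_1,\theta_2)$. Each circle $|\lambda|=G(f_1f_2)g^{-2k}$ then attracts asymptotically $\log_gn$ eigenvalues.

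## 5. Conclusion and future work

For piecewise smooth symbols satisfying (h1)–(h3), the eigenvalues of products of $g$-Toeplitz matrices obey a Szegő-type law at the scale $\log n$, along sizes of logarithmic density one. The geometric mean of the product of the symbols determines the radii of the circles. The numbers and orders of the singular points determine their masses.

Three questions are not settled here.

1. What happens without (h3)? This hypothesis lets us take $\sigma<k+1/2$, and so control the sharp cutoff at frequency $n$. Without it we expect, but have not proved, that finitely many outer circles can move.
2. What is the limit when a singular point is periodic or eventually periodic under multiplication by $g$, as $\pi$ is?
3. For which symbols does the law hold along all $n$?
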